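\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,enumerate,mathrsfs}
\usepackage[margin=1.3in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{res}[theorem]{Main result}
\newtheorem{property}[theorem]{Property}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\F}{\mathscr F}
\newcommand{\X}{\mathscr X}
\newcommand{\B}{\mathscr B}
\newcommand{\mo}{\mathscr P}
\newcommand{\Wh}{\mathscr W}
\newcommand{\Po}{\mathscr Q}
\newcommand{\Ga}{\mathscr G}
\newcommand{\No}{\mathcal N}

\title[Asymptotic equivalence with unknown singularities]{Asymptotic equivalence for density estimation and Gaussian white noise: singularities of unknown location}
\author{Claude}
\date{Autonomous unpublished manuscript}

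\begin{document}
\begin{abstract}
Density estimation can remain asymptotically equivalent to Gaussian white noise in the presence of zeros, jumps or poles whose position is given. We determine when this position may be unknown. The densities are defined in dimension $d$. They are products of an unknown positive factor of smoothness $\beta$ and a singularity of order $\alpha$ along an unknown hypersurface of smoothness $\gamma\ge1$. For $d\ge2$, equivalence in the sense of Le Cam holds if and only if $\beta>d/2$, $\gamma>(d-1)/2$ and $\alpha>1+(d-1)/s$, where $s$ is the median of $\gamma$, $\beta$ and $\beta\gamma/(\beta+1)$. For $d=1$ it holds if and only if $\beta>1/2$ and $\alpha\ge1$. The condition on $\alpha$ says exactly that the hypersurface can be located with an error of smaller order than its distance to the nearest observation.
\end{abstract}
\maketitle

\section{Introduction}
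Two sequences of statistical models are asymptotically equivalent when each can be simulated from the other, with an error in total variation that vanishes uniformly in the parameter. A decision problem with bounded loss may then be solved in whichever model is more convenient. The theory is presented in \cite{lecam,torg}, and the facts that we need are collected in the Appendix.

For density estimation the basic theorem is that of Nussbaum \cite{N96}. A sample from a density $h$ on $[0,1]$, bounded away from zero and of H\"older smoothness larger than $1/2$, is equivalent to the observation of $\sqrt h$ in white noise. Constructive versions are due to Carter \cite{carter} and Brown et al.\ \cite{BCLZ}, and Brown and Zhang \cite{BZ} showed that the exponent $1/2$ is sharp. Mariucci \cite{M15} considered products $h=fg$, where $f$ is smooth and positive while $g$ may vanish, jump or explode. Her theorem requires $g$ to be known. In many problems involving such densities, however, the position of the singularity is the main unknown. Examples are the threshold of a Gamma or Weibull law and the boundary of a support \cite{HPT,HNS}.

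Here we ask when this knowledge can be dispensed with. Let $d=k+1\ge1$ and $\X=[0,1]^k\times[-1,1]$. We consider a class $\F$ of densities
\begin{equation}\label{eq:h}
h(x,y)=f(x,y)\,g\big(y-\theta(x)\big),\qquad (x,y)\in\X,
\end{equation}
where $g$ is homogeneous of degree $\alpha$, and both $f\in C^\beta$ and $\theta\in C^\gamma$ are unknown. Let $\mo_n$ be the model given by $n$ independent observations with density $h\in\F$. Let $\Wh_n$ be the model in which one observes
\begin{equation}\label{eq:Y}
dY(z)=\sqrt{h(z)}\,dz+\frac{dW(z)}{2\sqrt n},\qquad z\in\X,
\end{equation}
where $W$ is a standard white noise. Write $\Delta$ for the Le Cam distance. Theorem \ref{teo} gives the following answer.

\begin{res}
Let $d\ge2$, $\gamma\ge 1$, and let $s$ be the median of $\gamma$, $\beta$ and $\beta\gamma/(\beta+1)$. Then $\Delta(\mo_n,\Wh_n)\to0$ if and only if
$$\beta>\frac d2,\qquad \gamma>\frac{d-1}2,\qquad \alpha>1+\frac{d-1}{s}.$$
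For $d=1$ the necessary and sufficient conditions are $\beta>1/2$ and $\alpha\ge1$.
\end{res}

The first two inequalities are the usual smoothness thresholds for functions of $d$ and $d-1$ variables. Our contribution is the third. It depends on $\beta$ because a change of $f$ can hide most of a displacement of $\theta$.

The scores of the model are unbounded near the hypersurface and have only finitely many moments. We handle them with a comparison inequality for Poisson and Gaussian models in which only truncated moments appear. We apply it in a basis that contains the singular score at exactly those scales where $f$ and $\theta$ can be confounded. For the converse we use a selection problem with three hypotheses per cell, which also settles the critical value of $\alpha$.

Section \ref{sec:par} describes the class $\F$. The results are stated and compared with earlier work in Section \ref{sec:main}, and proved in Section \ref{sec:proofs}.

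\section{The parameter space}\label{sec:par}
The norm of $C^\beta$ controls the derivatives of order up to $\lceil\beta\rceil-1$ and the H\"older constant, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Fix $\beta>0$, $\gamma\ge1$ and $M>0$. Our standing assumptions are the following.
\begin{enumerate}[(H1)]
\item $g(u)=|u|^\alpha(\I_{u>0}+b\,\I_{u<0})$, where $\alpha>-1$ and $b\ge0$ are given and $(\alpha,b)\ne(0,1)$.
\item $\F$ consists of all probability densities on $\X$ proportional to $e^{v(x,y)}g(y-\theta(x))$, with $\|v\|_{C^\beta}\le M$, $\|\theta\|_{C^\gamma}\le M$ and $|\theta|\le1/2$.
\end{enumerate}
Thus $h$ has the form \eqref{eq:h}, with $\log f$ in a fixed ball of $C^\beta$. Along the graph of $\theta$ it has a pole if $\alpha<0$, a jump if $\alpha=0$ and a zero if $\alpha>0$. When $b=0$ the graph bounds the support. When $d=1$ there is no variable $x$, $\theta$ is a number and $\gamma$ plays no role.

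The median mentioned above is
$$s=\begin{cases}\gamma&\text{if }\gamma\le\beta,\\ \beta&\text{if }\beta\le\gamma\le\beta+1,\\ \beta\gamma/(\beta+1)&\text{if }\gamma\ge\beta+1.\end{cases}$$
We shall refer to two conditions:
\begin{enumerate}[(C1)]
\item $\beta>d/2$ and $\gamma>k/2$.
\item $\alpha>1+k/s$ if $d\ge2$, and $\alpha\ge1$ if $d=1$.
\end{enumerate}

\section{Main results and discussion}\label{sec:main}
\begin{theorem}\label{teo}
Assume (H1) and (H2). If (C1) and (C2) hold, then
$$\lim_{n\to\infty}\Delta(\mo_n,\Wh_n)=0,$$
and for $\alpha>1$ the distance is $O(n^{-c})$ for some $c>0$. If (C1) or (C2) fails, then $\liminf_n\Delta(\mo_n,\Wh_n)>0$, however small $M$ is.
\end{theorem}

The observation closest to the graph of $\theta$ lies at a distance of order $n^{-1/(\alpha+1)}$ from it. This is the accuracy that has to be beaten.

\begin{corollary}\label{cor}
Assume (H1), (H2) and (C1). Then $\mo_n$ and $\Wh_n$ are asymptotically equivalent if and only if there are estimators $\hat\theta_n$ in $\mo_n$ such that $n^{1/(\alpha+1)}\|\hat\theta_n-\theta\|_\infty\to0$ in probability, uniformly over $\F$.
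\end{corollary}

\subsection{Existing literature and discussion}
The following works are the closest to ours.
\begin{itemize}
\item \emph{Asymptotic equivalence for density estimation and Gaussian white noise: an extension}, \cite{M15}.

Mariucci treats $h=fg$ on an interval, for a known integrable $g$. She partitions the interval at the quantiles of $g$ and applies Carter's multinomial approximation. Her kernels depend on $g$, and the likelihood ratios of one observation are bounded. In \eqref{eq:h} these ratios are unbounded as soon as $\alpha\neq0$, and for $b=0$ the densities do not even share their support.

\item \emph{The Le Cam distance between density estimation, Poisson processes and Gaussian white noise}, \cite{RS18}, and its companion \cite{RS19}.

For $d=1$ and $1/2<\beta\le1$, Ray and Schmidt-Hieber find the order of the distance for densities that stay above $n^{-\beta/(\beta+1)}$, up to logarithms. They prove nonequivalence for classes containing a full neighbourhood of a density that falls below this level. They also point out two ways in which zeros can be harmless: the zeros may be known, as in \cite{M15}, or the family may have finite metric dimension, as in Le Cam \cite{LC85}. Neither applies to $\F$, whose zero set is itself an infinite-dimensional parameter when $d\ge2$.

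\item \emph{Statistical estimation: asymptotic theory}, \cite{IH}.

For a parametric location family, singularities of order $\alpha<1$ lead to Poisson-type limits, and those of order $\alpha>1$ have finite Fisher information. At $\alpha=1$ the limit is Gaussian, with rate $(n\log n)^{-1/2}$ \cite{W72}. Theorem \ref{teo} shows that on the line this threshold survives a nonparametric factor. In higher dimensions finite Fisher information is no longer enough.

\item \emph{Asymptotic equivalence for nonparametric regression with non-regular errors}, \cite{MR}.

Meister and Rei\ss{} obtain a Poisson boundary model when the error density jumps. At the other end, Grama and Nussbaum \cite{GN} obtain a Gaussian model under a strengthened form of Hellinger differentiability. In both works the error density is known, so there is no factor $f$ to interact with $\theta$.
\end{itemize}

The exponent $s$ can be understood as follows. Move $\theta$ by $T=n^{-1/(\alpha+1)}$ over a cube of the smallest admissible side, $w\asymp T^{1/\gamma}$. At distance $t\gg T$ the density is multiplied by about $1-\alpha T/t$. A factor of class $C^\beta$ can cancel this change for $t\ge r$, where $r\asymp T^{1-s/\gamma}$. For $\alpha>1$ the remaining information is of order $nw^kT^2r^{\alpha-1}\asymp w^{k-s(\alpha-1)}$, and (C2) says that it diverges.

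Some special cases illustrate the theorem. A truncated Gamma density with unknown threshold, multiplied by an unknown factor of smoothness $\beta>1/2$, admits the white noise approximation exactly when its shape parameter is at least $2$. A density vanishing linearly at an unknown boundary admits it on the line, but for no $\beta,\gamma$ when $d\ge2$. For $\alpha\ge3$, (C2) follows from (C1). For $d=2$ and $\alpha=3/2$, equivalence holds exactly when
$$\beta>2,\ \gamma>2\qquad\text{or}\qquad 1<\beta\le2,\ \gamma>2+2/\beta.$$
So the smoothness required of the boundary jumps by a full derivative as $\beta$ crosses $2$.

Unlike the proof in \cite{M15}, ours does not give explicit kernels, and we do not optimize the exponent $c$. The assumption $\gamma\ge1$ is used only for sufficiency.

\section{Proofs}\label{sec:proofs}
The letters $C,c$ and the symbols $\lesssim$, $\asymp$, $O$ refer to positive constants depending only on $d,\alpha,b,\beta,\gamma,M$. They may change from line to line, and $n$ is large. Let $\Po_n$ be the model in which one observes a Poisson process with intensity $nh$. Put
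$$\varphi(u)=\min(u^2,u^4).$$
We often use that $\varphi(\lambda u)\le\max(\lambda^2,\lambda^4)\varphi(u)$, and hence $\varphi(\sum_{i\le N}u_i)\le N^4\sum_i\varphi(u_i)$.

\subsection{A comparison between Poisson and Gaussian models}
The next proof absorbs the Poisson data, piece by piece, into a part that is already Gaussian. It is a form of Lindeberg's replacement method; Zhai \cite{zhai} uses a related absorption for Wasserstein distances.

\begin{proposition}\label{prop}
Let $\mu$ be a finite measure on $\X$, and let $E_1,\dots,E_J$ be mutually orthogonal finite-dimensional subspaces of $L_2(\mu)$. Put $K_j=\sum e^2$, the sum running over an orthonormal basis of $E_1\oplus\dots\oplus E_j$. Consider a set of functions $U=\sum_jU_j$, $U_j\in E_j$, and write $\bar U=\sum_j|U_j|$. Suppose that, for a fixed Borel set $\Omega$ and all $U$ and $j$, we have $\bar U\le C_*$ on $\Omega$, $\|U\|_{L_2(\mu)}\le S$ and
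\begin{equation}\label{eq:hyp}
\int U_j^2\min(1,K_j)\,d\mu+\int_\Omega\bar U^4d\mu+\int_{\Omega^c}\bar U^2d\mu\le\varepsilon^2.
\end{equation}
Let $\Po$ be the Poisson model with intensity $\exp(U\I_\Omega)\mu$, and $\Ga$ the standard Gaussian shift on $L_2(\mu)$ with mean $U$. Then, for every integer $L\ge1$,
$$\Delta(\Po,\Ga)\le C\big(LJ\varepsilon+2^{-L/2}S\big),$$
where $C$ depends only on $C_*$.
\end{proposition}

\begin{proof}
For $0<\lambda\le1$ let $\Po^\lambda,\Ga^\lambda$ be the models obtained by replacing $\mu$ with $\lambda\mu$. This turns $K_j$ into $K_j/\lambda$, so \eqref{eq:hyp} remains true. We shall prove that
\begin{equation}\label{eq:double}
\Delta(\Po^\lambda\otimes\Ga^\lambda,\Ga^\lambda\otimes\Ga^\lambda)\le CJ\varepsilon.
\end{equation}
By Fact \ref{fact:split} this gives $\Delta(\Po^{2\lambda},\Ga^{2\lambda})\le\Delta(\Po^\lambda,\Ga^\lambda)+CJ\varepsilon$. For $\lambda=2^{-L}$ both models are within $C2^{-L/2}S$ of a model that does not depend on $U$, by Fact \ref{fact:tv}. The proposition follows. By the scaling remark, it is enough to prove \eqref{eq:double} for $\lambda=1$.

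\emph{Truncation.} The sets $\Omega_j=\Omega\cap\{K_j\le1\}$ decrease with $j$. Choose an orthonormal basis of each $E_j$ and let $\vartheta\in\R^N$ be the coordinate vector of $U$. Let $\zeta_j(z)\in\R^N$ have entries $e(z)\I_{\Omega_j}(z)$ for the basis functions $e$ of $E_j$, and zeros elsewhere. Put $\zeta=\sum_j\zeta_j$, so that $|\zeta|\le1$, and
$$\tilde U=\vartheta\cdot\zeta=\sum_jU_j\I_{\Omega_j}.$$
By \eqref{eq:hyp}, $\|U-\tilde U\|_{L_2(\mu)}\le J\varepsilon$. At a cost $CJ\varepsilon$ we may therefore use $\tilde U$ in the first factor of both products in \eqref{eq:double}.

\emph{Interpolation.} For $r\in[0,1]$, observe independently $Z\sim N(\vartheta,I_N)$, a Poisson process with intensity $re^{\tilde U}\mu$, and a Gaussian shift with mean $\sqrt{1-r}\,\tilde U$. We must compare $r=1$ with $r=0$. All expectations below are taken under $\vartheta=0$, with respect to which the likelihood ratio is
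$$\mathcal L_r(\vartheta)=\exp\big(\vartheta\cdot X_r-\Lambda_r(\vartheta)\big),\qquad
\dot\Lambda(\vartheta):=\partial_r\Lambda_r(\vartheta)=\int\big(e^{\tilde U}-1-\tilde U-\tfrac12\tilde U^2\big)d\mu.$$
Here $X_r$ is the sum of three independent terms: $Z$, the compensated Poisson integral of $\zeta$ with intensity $r\mu$, and a centred Gaussian vector with covariance $(1-r)\int\zeta\zeta^Td\mu$.

Take a prior with weights $\pi_i$ on finitely many points $\vartheta_i$, and a finite decision problem with gains in $[0,1]$. The Bayes gain is $\E\psi((\mathcal L_r(\vartheta_i))_i)$, where $\psi$ is a maximum of linear forms whose $i$th coefficients lie in $[0,\pi_i]$. By Property \ref{prop:gain} it suffices to bound its variation in $r$ by $CJ\varepsilon$. Mollification changes $\psi$ uniformly by as little as we wish. So we may assume that $\psi$ is smooth, with bounded derivatives and $|\partial_i\psi|\le\pi_i$.

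Fix $r$ and write $\psi((\mathcal L_r(\vartheta_i))_i)=F(X_r)$. The derivatives of $F$ grow at most exponentially and the jumps are bounded. The generators of the Poisson and Gaussian parts therefore give
$$\frac d{dr}\E\psi=\int\E R(\zeta(z))\,\mu(dz)-\sum_i\E[\partial_i\psi\,\mathcal L_r(\vartheta_i)]\,\dot\Lambda(\vartheta_i),$$
where $R(\eta)=F(X_r+\eta)-F(X_r)-\eta\cdot\nabla F(X_r)-\frac12\eta^T\nabla^2F(X_r)\eta$. A Gaussian change of measure and an integration by parts, both in $Z$, yield
$$\nabla_\eta\E R(\eta)=\E[\nabla F(X_r)\,\Xi(\eta,Z)],\qquad \Xi(\eta,Z)=e^{\eta\cdot Z-|\eta|^2/2}-1-\eta\cdot Z.$$
Integrate this along the broken line $\eta_{j,u}=\zeta_1+\dots+\zeta_{j-1}+u\zeta_j$, $0\le u\le1$, and set
$$V(Z)=\sum_j\int_0^1\!\!\int\zeta_j\,\Xi(\eta_{j,u},Z)\,d\mu\,du.$$
We get $\int\E R(\zeta)d\mu=\E[V(Z)\cdot\nabla F(X_r)]$. Now $\nabla F(X_r)=\sum_i\partial_i\psi\,\mathcal L_r(\vartheta_i)\vartheta_i$, and the density $\mathcal L_r(\vartheta_i)$ shifts $Z$ by $\vartheta_i$. Hence
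\begin{equation}\label{eq:der}
\Big|\frac d{dr}\E\psi\Big|\le\max_i\E\big|\vartheta_i\cdot V(Z+\vartheta_i)-\dot\Lambda(\vartheta_i)\big|.
\end{equation}

\emph{The variance bound.} With $\eta=\eta_{j,u}$ and $p=\vartheta\cdot\eta$, we have $|p|\le\bar U\I_\Omega$ and
$$\Xi(\eta,Z+\vartheta)=(e^p-1-p)+(e^p-1)\,\eta\cdot Z+e^p\,\Xi(\eta,Z).$$
Since $\vartheta\cdot\zeta_j=\partial_up$, the first term contributes exactly $\dot\Lambda(\vartheta)$ to $\vartheta\cdot V(Z+\vartheta)$.

For the other two terms fix $j$ and $u$. On $\Omega_j$ the entries of $\eta$ are orthonormal functions multiplied by constants in $[0,1]$, and $|\eta|^2\le K_j\le1$. If $\omega$ vanishes outside $\Omega_j$, Bessel's inequality applied in the first tensor index gives
$$\Big|\int\omega\,\eta^{\otimes l}d\mu\Big|^2\le\int\omega^2K_j^{\,l-1}d\mu,\qquad l\ge1.$$
Moreover $\E[\Xi(\eta,Z)\Xi(\eta',Z)]=\sum_{l\ge2}(\eta\cdot\eta')^l/l!$. So the two terms, integrated against $\vartheta\cdot\zeta_j\,d\mu=U_j\I_{\Omega_j}d\mu$, have second moments at most
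$$\int_{\Omega_j}U_j^2(e^p-1)^2d\mu\qquad\text{and}\qquad\int_{\Omega_j}U_j^2e^{2p}K_j\,d\mu.$$
Both are at most $C\varepsilon^2$. Integrating in $u$ and summing over $j$ bounds \eqref{eq:der} by $CJ\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{teo}: sufficiency}
Assume (C1) and (C2). There are six steps. In the first five $\alpha>1$, and the last one treats $d=\alpha=1$. By Property \ref{prop:gain} we may replace $\F$ with a finite subset, provided that the bounds do not depend on the subset. We do so, which removes all questions of measurability, and we fix a representation \eqref{eq:h} of each element.

If $d\ge2$ and $\beta<\gamma<\beta+1$, replace $\gamma$ with $\beta$ and enlarge $M$. This enlarges the class and preserves $s$, (C1), (C2) and $\gamma\ge1$. Two cases remain:
$$\text{Case I: } d=1\text{ or }\gamma\le\beta;\qquad\qquad\text{Case II: } d\ge2\text{ and }\gamma\ge\beta+1.$$

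\medskip
\emph{Step 1. Local coordinates.} For large $\nu$ and a centre $h_0=f_0\,g(y-\theta_0)$, put
$$D(h,h_0)=\sup_x\int_{-1}^1\big(h^{1/4}-h_0^{1/4}\big)^4dy,\qquad \F_\nu(h_0)=\{h\in\F:D(h,h_0)\le1/\nu\},$$
and $T=\nu^{-1/(\alpha+1)}$. Above the graph of $\theta_0$ write $y=\theta_0(x)+t(1-\theta_0(x))$, $0<t<1$. Then
$$h_0\,dx\,dy=q^2\,dm,\qquad dm=t^\alpha dx\,dt,\qquad q^2=f_0\,(1-\theta_0)^{\alpha+1}.$$
Let $H=f^{1/\alpha}(y-\theta)$, so that $h=g(H)$, and define $U_h=\alpha(H/H_0-1)$. We have
\begin{equation}\label{eq:U}
qU_h=A-B\,\frac{\phi}{t},\qquad \phi=\frac{\theta-\theta_0}{1-\theta_0},\quad B=\alpha q\Big(\frac f{f_0}\Big)^{1/\alpha},\quad A=B-\alpha q.
\end{equation}
Finally set $\No(U)=\operatorname{ess\,sup}_x\int_0^1\varphi(U(x,t))\,t^\alpha dt$.

If $b>0$, the region below the graph is described in the same way through $y=\theta_0-t(1+\theta_0)$. It forms a second copy of $[0,1]^k\times(0,1)$, and all integrals, bases and sums are understood to run over both copies. If $b=0$ we do not use this region. By the next lemma, the elements of $\F_\nu(h_0)$ then vanish there, except on a strip of width $O(T)$ where they are $O(T^\alpha)$.

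\begin{lemma}\label{lem:loc}
There is a constant $C_0$ such that the following holds for large $\nu$.
\begin{enumerate}[(i)]
\item Let $h\in\F_\nu(h_0)$. Then $|\phi|\le C_0T/2$ and $\No(U_h)\lesssim1/\nu$. On $\{t\ge C_0T\}$ the function $U_h$ is bounded and $\log(h/h_0)=U_h+O(U_h^2)$. The integrals of $h$, $h_0$ and $U_h^2h_0$ over $\{t<C_0T\}$ are $O(1/\nu)$.
\item For each $c_1>0$ there is $c_2>0$ such that, if $h,h_1\in\F_\nu(h_0)$ and $\No(U_h-U_{h_1})\le\nu^{-1-c_1}$, then $D(h,h_1)\le\nu^{-1-c_2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Suppose that $\theta_0(x)-\theta(x)=l>0$. For $\theta_0(x)<y<\theta_0(x)+cl$, with $c$ small, we have $h\gtrsim l^\alpha$ and $h\ge2h_0$. Thus $D(h,h_0)\gtrsim l^{\alpha+1}$ and $l\lesssim T$. The other sign is symmetric.

On $\{t\ge C_0T\}$ we then have $H/H_0\asymp1$ and $h/h_0=(1+U_h/\alpha)^\alpha$, so that $(h^{1/4}-h_0^{1/4})^4\asymp t^\alpha U_h^4$. On the complement, $|U_h|\lesssim T/t$ and $h,h_0\lesssim T^\alpha$. Since $\alpha>1$ and $T^{\alpha+1}=1/\nu$, all the claims follow.

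(ii) Fix $x$. On $\{t\ge C_0T\}$ we have $(h^{1/4}-h_1^{1/4})^4\lesssim t^\alpha\varphi(U_h-U_{h_1})$, which contributes $O(\nu^{-1-c_1})$. For $|y-\theta_0(x)|\le CT$, the function $H-H_1$ is within $O(T^{1+\min(\beta,1)})$ of an affine function of $y$. Since $H-H_1=H_0(U_h-U_{h_1})/\alpha$, its fourth power has average $O(T^4\nu^{-c_1})$ over $C_0T\le t\le2C_0T$. Equivalence of norms on affine functions gives $|H-H_1|\lesssim T\nu^{-c}$ on the whole strip. There $|H|,|H_1|\lesssim T$. As $g^{1/4}$ is homogeneous and locally H\"older, $|h^{1/4}-h_1^{1/4}|\lesssim T^{\alpha/4}\nu^{-c}$. So the strip contributes $O(\nu^{-1-c})$.
\end{proof}

\medskip
\emph{Step 2. A basis adapted to the singularity.} We modify Alpert's piecewise polynomial bases \cite{alpert}. Fix an integer $R\ge\beta+\gamma$. Let $w$ and $\rho$ range over $\{1,\frac12,\frac14,\dots\}$, with only $w=1$ when $d=1$. Put
$$\rho_w=2\ \text{ in Case I},\qquad \rho_w=w^{\gamma/(\beta+1)}\ \text{ in Case II}.$$
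Let $\mathsf X_w\subset L_2([0,1]^k)$ consist of the functions that are polynomials of degree at most $R$ on each dyadic cube of side $w$. Let $\mathsf Y_{w,\rho}\subset L_2(t^\alpha dt)$ consist of the functions that, on each dyadic interval of length $\rho$, are linear combinations of $1,t,\dots,t^R$ and, \emph{if $\rho\le\rho_w$}, of $1/t$. These spaces are nested. With $\mathsf X_2=\mathsf Y_{w,2}=\{0\}$,
$$L_2(m)=\bigoplus_{w,\rho}(\mathsf X_w\ominus\mathsf X_{2w})\otimes(\mathsf Y_{w,\rho}\ominus\mathsf Y_{w,2\rho}).$$
The summand $(w,\rho)$ splits into spaces of bounded dimension, supported on the dyadic boxes $Q$ of horizontal side $\min(2w,1)$ and height $\min(2\rho,1)$. A box always carries its label $(w,\rho)$. Choose an orthonormal basis for each box, and let $t_Q$ be the upper end of $Q$ in the variable $t$.

Call $Q$ \emph{singular} if it touches $\{t=0\}$ and $\rho\le\rho_w$. Put $\chi_Q=(t_Q/t)\I_Q$ if $Q$ is singular and $\chi_Q=\I_Q$ otherwise. Every basis function $e$ of $Q$ satisfies
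\begin{equation}\label{eq:e}
|e|\lesssim m(Q)^{-1/2}\chi_Q,\qquad \int|e|\,\frac{t_Q}t\,dm\lesssim m(Q)^{1/2}.
\end{equation}
The first bound comes from scaling and equivalence of norms on polynomials, the second from the Cauchy--Schwarz inequality and $\alpha>1$. If $w<1$, then $e(\cdot,t)$ is orthogonal to the polynomials of degree at most $R$. If $\rho<1$, then $e(x,\cdot)$ is orthogonal to $1,\dots,t^R$, and also to $1/t$ when $2\rho\le\rho_w$.

With $\sigma=\min(\beta,\gamma)$, define
$$a=\rho^\beta\min(1,w/\rho)^\sigma,\qquad a_Q'=a+w^\beta\frac{\rho}{t_Q}\I_{2\rho>\rho_w},\qquad a_Q=a+\frac T{t_Q}a_Q'.$$

\begin{lemma}\label{lem:coef}
For $h\in\F_\nu(h_0)$ and every basis function $e$ of $Q$,
$$\Big|\int qU_h\,e\,dm\Big|\lesssim m(Q)^{1/2}a_Q.$$
\end{lemma}
\begin{proof}
We first claim that each of $A$ and $B$ can be written on $Q$ as
\begin{equation}\label{eq:dec}
P_1+P_2+O(a).
\end{equation}
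Here $P_1$ is a polynomial in $t$ with coefficients depending on $x$, and is absent if $\rho=1$. Similarly $P_2$ is a polynomial in $x$ with coefficients depending on $t$, and is absent if $w=1$. Both have degree less than $\beta$.

Indeed, $A$ and $B$ have the form $\omega(x)F(x,\theta_0(x)+t(1-\theta_0(x)))$, with $\omega$ bounded in $C^\gamma$ and $F$ bounded in $C^\beta$. If $w\ge\rho$, expand in $t$. If $w<\rho$, the image of $Q$ in $\X$ has diameter $O(\rho)$, because $\gamma\ge1$. Subtract from $F$ its Taylor polynomial at a point of this image (subtract nothing if $\rho=1$); this produces $P_1$. Now dilate all variables by $1/\rho$. The remainder has $C^\beta$ norm $O(\rho^\beta)$, while $\omega$ and the change of variables remain bounded in $C^\gamma$. The resulting function thus has $C^\sigma$ norm $O(\rho^\beta)$, and its Taylor expansion in $x$ has error $O(\rho^\beta(w/\rho)^\sigma)$. This proves \eqref{eq:dec}.

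We now bound the terms of \eqref{eq:U} modulo functions orthogonal to $e$. By \eqref{eq:e}, a bound $O(a_Qt_Q/t)$ is enough. The term $A$ is $O(a)$ by \eqref{eq:dec}. Choose a polynomial $p(x)$ of degree less than $\gamma$ such that $|p|\lesssim T$ and $|\phi-p|\lesssim\min(T,w^\gamma)$ on $Q$. One may take a Taylor polynomial of $\phi$ if $w^\gamma\le T$, and $p=0$ otherwise.

Suppose that $2\rho\le\rho_w$. By \eqref{eq:dec}, $Bp/t$ reduces to $O(Ta/t)$. Expanding $B$ in $t$ reduces $B(\phi-p)/t$ to $O(\rho^\beta\min(T,w^\gamma)/t)$. This is $O(Ta/t)$ if $w\ge\rho$. If $w<\rho$ it is $O(\rho a/t)$, since $\gamma\ge1$. As $\rho\le t_Q$, both bounds suffice.

Suppose that $2\rho>\rho_w$. We are in Case II, so $a=\min(w,\rho)^\beta$ and $\rho_w\le\min(w,2\rho)$. Hence $w^\gamma=\rho_w^{\beta+1}\lesssim\rho a$, which takes care of $B(\phi-p)/t$. Write
$$\frac{Bp}t=\frac{Bp}{t_Q}+Bp\Big(\frac1t-\frac1{t_Q}\Big).$$
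The first term reduces to $O(Ta/t_Q)$ by \eqref{eq:dec}. Expanding $B$ in $x$ reduces the second to $O(Tw^\beta\rho/(t\,t_Q))$.
\end{proof}

Write $u=\min(w,\rho)$, and let $\B$ be the family of boxes with $u\ge\nu^{-C_1}$, where $C_1$ is a large constant. Each point lies in $O(\log^2\nu)$ boxes of $\B$. Put
$$\lambda_Q=\nu\,m(Q),\qquad \ell_Q=\nu\int\varphi\big(\lambda_Q^{-1/2}\chi_Q\big)dm,\qquad
G=\frac{\nu^{-2}}t+\sum_{Q\in\B}\min\big(a_Q,\lambda_Q^{-1/2}\big)\chi_Q.$$
The function $G$ depends only on $t$. Conditions (C1) and (C2) enter through the next lemma.

\begin{lemma}\label{lem:sum}
If $C_1$ is large enough, then
\begin{enumerate}[(i)]
\item $\sum_{Q\in\B}\min(1,\lambda_Qa_Q^2)\,\ell_Q\lesssim\nu^{-c}$;
\item $\No(G)\lesssim\nu^{-1-c}$ and $G\lesssim\nu^{-c}(1+T/t)$;
\item $\sum_{Q\notin\B}a_Q\chi_Q\lesssim\nu^{-2}/t$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (C1), $2\sigma>k$ and $2\beta>d$. Also, $2\rho>\rho_w$ forces $w\lesssim u^{(\beta+1)/\gamma}$. Therefore
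\begin{equation}\label{eq:small}
w^{-k}\rho^{-1}a^2\le u^c,\qquad a\le a_Q'\lesssim u^c,\qquad\lambda_Q\gtrsim\nu u^{d+\alpha}.
\end{equation}
In particular $a_Q\chi_Q\lesssim u^c/t$, and summing over the labels gives (iii).

(i) Since $\varphi(z)\le|z|^{2+2\kappa}$ for $0\le\kappa\le1$, we have
\begin{equation}\label{eq:ell}
\ell_Q\lesssim\lambda_Q^{-\kappa}\quad\text{for fixed }\kappa\in[0,1],\text{ provided that }2\kappa<\alpha-1\text{ if $Q$ is singular}.
\end{equation}
Fix a label $(w,\rho)$. It has $O(w^{-k}\rho^{-1})$ boxes, of which $O(w^{-k})$ are singular. We use
$$\min(1,\lambda_Qa_Q^2)\lesssim\min(1,\lambda_Qa^2)+\lambda_Q(T/t_Q)^2a_Q'^2.$$

Consider the first term. For nonsingular boxes take $\kappa=1$; their total contribution is $O(w^{-k}\rho^{-1}a^2)=O(u^c)$. For singular boxes we have $a\le w^s$. This is immediate in Case I, and in Case II it follows from $a\le\rho_w^\beta$. By (C2) and $s\ge\sigma>k/2$, we can choose $\kappa$ with
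$$k/s<2\kappa<\min(2,\alpha-1).$$
Since $\min(1,\lambda_Qa^2)\le(\lambda_Qa^2)^\kappa$, the singular boxes contribute at most a constant times $w^{-k}a^{2\kappa}\le a^{2\kappa-k/s}\lesssim u^c$.

For the second term take $\kappa=(\alpha-1)/(\alpha+1)$, which is allowed for all boxes. From $\lambda_Q\le(t_Q/T)^{\alpha+1}$ we get $\lambda_Q^{1-\kappa}\le(t_Q/T)^2$. As $\sum_Q(\rho/t_Q)^2\lesssim w^{-k}$, the contribution is at most a constant times
$$\sum_Qa_Q'^2\lesssim w^{-k}\rho^{-1}a^2+w^{2\beta-k}\I_{2\rho>\rho_w}\lesssim u^c.$$

So the label contributes $O(u^c)$. By \eqref{eq:small} and \eqref{eq:ell} it also contributes $O(\nu^{-c}u^{-C})$. The smaller of these two bounds is at most a negative power of $\nu$, and there are $O(\log^2\nu)$ labels. This proves (i).

(ii) The properties of $\varphi$ give
$$\nu\No(G)=\nu\int\varphi(G)\,dm\lesssim(\log\nu)^8\Big(\nu^{-3}+\sum_{Q\in\B}\min(1,\lambda_Qa_Q^2)\ell_Q\Big)\lesssim\nu^{-c}.$$
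For the pointwise bound it is enough to treat each term of $G$. By \eqref{eq:small}, $\min(a_Q,\lambda_Q^{-1/2})\lesssim\nu^{-c}(1+T/t_Q)$. This suffices unless $Q$ is singular and $t_Q>T$. In that case its term equals $\omega T/t$ on $Q$, for some number $\omega$. Then $G\ge\omega$ on $\{t<T\}$, so $\varphi(\omega)\lesssim\nu\No(G)$ and $\omega\lesssim\nu^{-c}$.
\end{proof}

Call $Q\in\B$ \emph{heavy} if $\lambda_Qa_Q^2\ge1$. Expand $U_h$ in the orthonormal basis $\tilde e=e/q$ of $L_2(h_0)$. Lemmas \ref{lem:coef} and \ref{lem:sum}(iii), with \eqref{eq:e}, show that for $h\in\F_\nu(h_0)$
\begin{equation}\label{eq:light}
\sum_{e\text{ not of a heavy box}}\Big|\int U_h\tilde e\,h_0\Big|\,|\tilde e|\lesssim G.
\end{equation}

\medskip
\emph{Step 3. Local equivalence.} We show that, for small fixed $\tau>0$, the restrictions of $\Po_n$ and $\Wh_n$ to $\F_{n^{1+\tau}}(h_0)$ are at distance $O(n^{-c})$, uniformly in $h_0$. Here $c$ may depend on $\tau$.

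Use Step 2 with $\nu=n$, and Lemma \ref{lem:loc}(i) with $\nu=n^{1+\tau}$. Let $\mu$ have density $nh_0$ and put $\Omega=\{t\ge C_0n^{-(1+\tau)/(\alpha+1)}\}$. Then $\mu(\Omega^c)\lesssim n^{-\tau}$, and $G\lesssim1$ on $\Omega$ if $\tau$ is small. Let $E_1$ be spanned by the functions $\tilde e$ of the heavy boxes. For $j\ge2$, let $E_j$ be spanned by those of the boxes of $\B$ with $2^{1-j}\le\lambda_Qa_Q^2<2^{2-j}$. There are $J\lesssim\log n$ such spaces.

Let $U=\sum_jU_j$ be the projection of $U_h$ on $\bigoplus_jE_j$. Then $|U-U_h|\lesssim n^{-2}/t$ and, by \eqref{eq:light}, $\bar U\lesssim|U_h|+G$. So $\bar U$ is bounded on $\Omega$ and $\int\varphi(\bar U)d\mu\lesssim n^{-c}$. Since $\bar U^2\le1+\varphi(\bar U)$, the last two integrals in \eqref{eq:hyp} are $O(n^{-c})$, and we may take $S\asymp\sqrt n$.

For the first integral, let $\Gamma_j$ be the maximum of $\lambda_Q^{-1/2}\chi_Q$ over the boxes used in $E_1,\dots,E_j$. By \eqref{eq:e} and Lemma \ref{lem:sum}(i),
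$$K_j\lesssim(\log n)^2\,\Gamma_j^2,\qquad\int\varphi(\Gamma_j)\,d\mu\lesssim2^jn^{-c}.$$
For $j\ge2$, Lemma \ref{lem:coef} gives $|U_j|\lesssim2^{-j/2}(\log n)^2\Gamma_j$, whence $U_j^2\min(1,K_j)\lesssim2^{-j}(\log n)^6\varphi(\Gamma_j)$. For $j=1$ we use $U_1^2\min(1,K_1)\le\varphi(U_1)+\varphi(\sqrt{K_1})$. Thus \eqref{eq:hyp} holds with $\varepsilon\lesssim n^{-c}$.

Apply Proposition \ref{prop} with $L=\lceil2\log_2n\rceil$. The Poisson model with intensity $nh_0\exp(U\I_\Omega)$ is then within $O(n^{-c})$ of the model \eqref{eq:Y} with drift $\sqrt{h_0}(1+U/2)$. By Lemma \ref{lem:loc}(i),
$$n\int\big(\sqrt h-\sqrt{h_0}\,e^{U\I_\Omega/2}\big)^2+n\int\big(\sqrt h-\sqrt{h_0}(1+U/2)\big)^2\lesssim n^{-c}.$$
Fact \ref{fact:tv} completes the step.

\medskip
\emph{Step 4. Estimation of the centre.}
\begin{lemma}\label{lem:est}
For small $\tau>0$, each of $\Po_n$ and $\Wh_n$ admits an estimator $\hat h\in\F$ such that $D(h,\hat h)\le n^{-1-\tau}$ with probability $1-O(1/n)$, uniformly in $h$.
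\end{lemma}
\begin{proof}
Split the observation into a fixed number of independent copies of size $n'\asymp n$ (Fact \ref{fact:split}). The functions $h$ and $\sqrt h$ are uniformly H\"older. So a histogram of mesh $\asymp n^{-1/(2d)}$, built on the first copy, estimates $h$, respectively $\sqrt h$, with uniform error $O(n^{-c})$, with probability $1-O(1/n)$. The element $h_0\in\F$ that fits it best in the uniform norm then satisfies $D(h,h_0)\le2\|h-h_0\|_\infty\le n^{-c_0}$, for some $c_0\in(0,1)$.

Suppose now that $h\in\F_\nu(h_0)$ with $n^{c_0}\le\nu\le n$, and put $\Omega=\{t\ge C_0T\}$. Take a fresh copy, which is a Poisson process $\Pi$ or a process $Y$. For each basis function of a heavy box set
\begin{equation}\label{eq:stat}
\hat u_e=\frac1{n'}\int_\Omega\tilde e\,d\Pi-\int_\Omega\tilde e\,h_0,\qquad\text{respectively}\qquad
\hat u_e=2\int_\Omega\tilde e\sqrt{h_0}\,\big(dY-\sqrt{h_0}\,dz\big).
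\end{equation}
In both models the mean is $\int_\Omega\tilde e\,(U_h+O(U_h^2))h_0$. By Lemma \ref{lem:loc}(i) and the Cauchy--Schwarz inequality, it differs from $\int U_h\tilde e\,h_0$ by $O(\nu^{-1/2})$. The variance is $O(1/n)$. Since the box is heavy, $|\tilde e|\lesssim\sqrt\nu\,G\lesssim\sqrt n$ on $\Omega$. There are at most $n^C$ coefficients. Hence, by Bernstein's inequality or the Gaussian tail bound, all errors are at most $\nu^{-1/2}\log^2n$ with probability $1-O(1/n)$.

On this event, \eqref{eq:e} and \eqref{eq:light} show that $\hat U=\sum\hat u_e\tilde e$ satisfies $|\hat U-U_h|\lesssim G\log^2n$. Therefore $\No(\hat U-U_h)\lesssim\nu^{-1-c}$. Let $h_1$ minimize $\No(\hat U-U_{h_1})$ over $\F_\nu(h_0)$. Then $\No(U_h-U_{h_1})\lesssim\nu^{-1-c}$, and Lemma \ref{lem:loc}(ii) gives $h\in\F_{\nu^{1+c_2}}(h_1)$.

Repeat with centre $h_1$ and with $\min(n,\nu^{1+c_2})$ in place of $\nu$. A bounded number of rounds leads to $\nu=n$, and one more round proves the lemma for all $\tau\le c_2$.
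\end{proof}

\medskip
\emph{Step 5. Globalization.} We use sample splitting as in \cite{N96}. Compute $\hat h$ from the first factor of a product, and apply to the second factor a kernel provided by Step 3 for the centre $\hat h$. This works in both directions, so $\Delta(\Po_n\otimes\Po_n,\Po_n\otimes\Wh_n)\lesssim n^{-c}$. Computing $\hat h$ from the second factor gives $\Delta(\Po_n\otimes\Wh_n,\Wh_n\otimes\Wh_n)\lesssim n^{-c}$ in the same way. Nothing so far requires $n$ to be an integer, so Fact \ref{fact:split} yields
\begin{equation}\label{eq:PW}
\Delta(\Po_n,\Wh_n)\lesssim n^{-c}.
\end{equation}
We have not used $\int h=1$ either. Thus \eqref{eq:PW} holds for all intensities \eqref{eq:h} with $\log f$ in a ball of $C^\beta$.

The passage to a fixed sample size follows an argument of Le Cam; see \cite{LZ}. Put $r=n^{1/2+\tau/4}$. Discarding points and using Chebyshev's inequality shows that $\delta(\mo_n,\Po_{n-r})$ and $\delta(\Po_{n+r},\mo_n)$ are $O(n^{-\tau/2})$. The estimator of Lemma \ref{lem:est} in $\Po_{n-r}$ satisfies, with probability $1-O(1/n)$,
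$$\big\|\sqrt h-\sqrt{\hat h}\big\|_2^2\lesssim D(h,\hat h)^{1/2}\lesssim n^{-(1+\tau)/2}.$$
Adding a Poisson process with intensity $2r\hat h$ therefore gives $\delta(\Po_{n-r},\Po_{n+r})\lesssim n^{-\tau/8}$. Finally $\delta(\Po_{n+r},\Po_n)=\delta(\Po_n,\Po_{n-r})=0$, by thinning. So $\Delta(\mo_n,\Po_n)\lesssim n^{-c}$, and sufficiency is proved for $\alpha>1$.

\medskip
\emph{Step 6. The case $d=\alpha=1$.} We may assume $1/2<\beta\le1$. The densities lie in a ball of $C^\beta$, so by Theorem \ref{teoRS} it is enough to compare $\Po_n$ with $\Wh_n$. As in Step 5, we need an estimator of the centre in both models and a local equivalence. Put
$$r=n^{-1/(2\beta+2)},\qquad\eta=r^\beta\log n,\qquad\epsilon=n^{-1/2}(\log n)^{-1/3}.$$

\emph{The centre.} Let $p=1$ in $\Po_n$ and $p=1/2$ in $\Wh_n$. Cut $[-1,1]$ into equal bins $I$ of length $\asymp r$. Half of the data gives unbiased estimates of the integrals $\int_Ih^p$. With probability tending to one, all their errors are at most $\eta(\int_Ih^p+r^{1+p})$. Choose any $h_0\in\F$ that satisfies these same inequalities.

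The bin containing $\max(\theta,\theta_0)$ shows that $|\theta-\theta_0|\lesssim r$. Take two nonadjacent bins to the right of both points, at distances $\asymp r$ from them. On each,
$$\int_Ih^p=(1+O(r^\beta))\,f(\theta)^p\int_I(y-\theta)^pdy,$$
and likewise for $h_0$. The ratio of the two integrals $\int_I(y-\theta)^pdy$ has a logarithmic derivative in $\theta$ of constant sign and of order $1/r$. It follows that $|\theta-\theta_0|\lesssim r\eta=n^{-1/2}\log n$, and then that $|f-f_0|\lesssim\eta$ for $|y-\theta_0|\le r$.

In this step write $t=y-\theta_0$ and $\phi=\theta-\theta_0$. On $\Omega=\{n^{-1/2}\log^2n\le t\le r/\log n\}$,
$$p^{-1}\big((h/h_0)^p-1\big)=-\phi/t+O(\eta+\phi^2/t^2).$$
Compute \eqref{eq:stat} from the other half of the data, with $1/t$ in place of $\tilde e$. Its mean is $-\phi\int_\Omega t^{-2}h_0+O(n^{-1/2})$ and its variance is $O(n^{-1}\log n)$. Since $\int_\Omega t^{-2}h_0\asymp\log n$, we obtain $\hat\theta$ with $\hat\theta-\theta=O_P((n\log n)^{-1/2})$. Choose a new centre $h_0\in\F$ that satisfies the bin inequalities and $|\theta_0-\hat\theta|\le\epsilon/2$. With probability tending to one, uniformly in $h$,
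\begin{equation}\label{eq:one}
|\phi|\le\epsilon\qquad\text{and}\qquad|f-f_0|\lesssim\eta\ \text{ for }|t|\le r.
\end{equation}

\emph{Local equivalence on the set \eqref{eq:one}.} Fix $\beta'\in(1/2,\beta)$ and put $r'=n^{-1/(2\beta'+2)}$. Then $nr'^2\eta^2\to0$ and $n\epsilon^2\to0$. In both models disjoint zones are independent, so we may treat them separately. We do this for $t>0$. The side $t<0$ is symmetric if $b>0$ and negligible if $b=0$.

The zone $t\le2\epsilon$ has mass $o(1/n)$ and is negligible. On $2\epsilon<t\le r'$ apply Proposition \ref{prop} with $d\mu=nh_0\,dt$, $U=-\phi/t$, $J=1$, $E_1$ spanned by $1/t$, and $\Omega$ the whole zone. Here $K_1\asymp t^{-2}/(n\log n)$, so we may take
$$\varepsilon^2\asymp1/\log n+n\epsilon^2,\qquad S^2\asymp\log n.$$
With $L=\lceil2\log_2\log n\rceil$ the bound tends to zero. Since $\log(h/h_0)=U+O(\eta+U^2)$, Fact \ref{fact:tv} returns us to the original models at a cost $o(1)$.

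On $t>r'$ we have $h=\bar f\,t$, where $\bar f=f\cdot(1-\phi/\max(t,r'))$. The function $\log\bar f$ is bounded in $C^{\beta'}$, because $\epsilon\le r'^{1+\beta'}$. Moreover,
$$n\int_0^{r'}\big(\sqrt{\bar f}-\sqrt{f_0}\big)^2t\,dt\lesssim nr'^2\eta^2+n\epsilon^2\to0.$$
So each of the two models on this zone is asymptotically equivalent to the corresponding model for $\bar f\,t$ on all of $(0,1-\theta_0)$. The substitution $t=(1-\theta_0)u^{3/2}$ turns the latter into submodels of those with $\alpha=2$, $b=0$, $\theta=0$ and smoothness $\beta'$. To these \eqref{eq:PW} applies. \qed

\subsection{Proof of Theorem \ref{teo}: necessity}
From now on $T=n^{-1/(\alpha+1)}$. The three lemmas below cover all the ways in which (C1) or (C2) can fail.

\begin{lemma}\label{lem:two}
If $\alpha<1$, then $\liminf_n\Delta(\mo_n,\Wh_n)>0$.
\end{lemma}
\begin{proof}
Take $h_0\propto g(y)$ and $h_1\propto g(y-T)$, and put
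$$I_n=n\int\big(\sqrt{h_0}-\sqrt{h_1}\big)^2,\qquad I_n'=n\int\big(h_0^{1/4}-h_1^{1/4}\big)^4\le I_n.$$
As $|\alpha|<1$, the integral $\int_\R(\sqrt{g(u-1)}-\sqrt{g(u)})^2du$ is finite, and scaling gives $I_n\lesssim1$. The two normalizing constants have the same limit, and by (H1) the functions $g(u-1)$ and $g(u)$ do not coincide on $(0,1)$. The strip $0<y<T$ thus gives $I_n'\gtrsim1$.

For two laws with densities $p_0,p_1$ consider
$$\int p_0^{1/4}p_1^{3/4}\cdot\int p_0^{3/4}p_1^{1/4}.$$
This quantity cannot decrease under a Markov kernel, and it is uniformly continuous in total variation. It is therefore uniformly continuous for $\Delta$. In $\Wh_n$ it equals $\exp(-\frac34I_n)$. In $\mo_n$ it equals $\exp(-\frac34I_n-\frac14I_n')+o(1)$, by the identity
$$u^4+v^4-u^3v-uv^3=\tfrac34(u^2-v^2)^2+\tfrac14(u-v)^4.$$
The difference stays bounded away from zero.
\end{proof}

The next lemma is the heart of the converse. Among three nearly aligned Gaussian hypotheses, the data can hardly ever single out the middle one. One sample point close to the hypersurface can give it a substantial posterior probability. Nonuniform product priors were used for lower bounds on deficiencies in \cite{RS18}.

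\begin{lemma}\label{lem:three}
If $d\ge2$ and $1\le\alpha\le1+k/s$, then $\liminf_n\delta(\Wh_n,\mo_n)>0$.
\end{lemma}
\begin{proof}
\emph{The family.} Let $K$ be a large constant. Choose $w\sim KT^{1/\gamma}$ with $1/w$ an integer, and put $r=KT^{1-s/\gamma}$. Cut $[0,1]^k$ into $N=w^{-k}$ cubes. Let $\psi_i$ be rescaled copies of a smooth bump with values in $[0,1]$, supported in the $i$th cube and equal to $1$ on the concentric cube $I_i$ of side $w/2$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $\xi\in\{0,1,2\}^N$ put
$$\theta_\xi=T\sum_i\xi_i\psi_i,\qquad v_\xi=-\alpha\big(1-\zeta(y/r)\big)\log\Big(1-\frac{\theta_\xi(x)}y\Big),\qquad\tilde h_\xi=e^{v_\xi}g(y-\theta_\xi),$$
with $v_\xi=0$ for $|y|\le r$. Let $h_\xi=\tilde h_\xi/\int\tilde h_\xi$.

If $\gamma\le\beta$, then $r\ge1$ and $v_\xi=0$. Otherwise $s\ge\beta$ and $s\ge\beta\gamma/(\beta+1)$, so that $T^{s/\gamma}\le\min(w,r)^\beta$ and
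$$\|v_\xi\|_{C^\beta}\lesssim\frac Tr\min(w,r)^{-\beta}\le\frac1K.$$
Also $\|\theta_\xi\|_{C^\gamma}\lesssim K^{-\gamma}$. We fix $K$ so large that all $h_\xi$ belong to $\F$.

Fix $i$ and all coordinates of $\xi$ but the $i$th. Let $F_j=\sqrt{\tilde h_\xi}$ for $\xi_i=j$. These three functions differ only over the $i$th cube. For $|y|\le4T$ they are $O(T^{\alpha/2})$. For $|y|>4T$ we have $\tilde h_\xi=g(y)(1-\theta_\xi/y)^{\alpha\zeta(y/r)}$. Their difference of order $l=1,2$ is thus $O(|y|^{\alpha/2}(T/|y|)^l)$, and it vanishes for $|y|\ge2r$. Since $w^k\asymp(r/T)^{-k/s}$ and $\alpha-1\le k/s$,
\begin{equation}\label{eq:diff}
\begin{aligned}
n\|F_j-F_1\|_2^2&\lesssim w^k\int_1^{2r/T}u^{\alpha-2}du\lesssim1,\\
n\|F_0-2F_1+F_2\|_2^2&\lesssim w^k\int_1^{2r/T}u^{\alpha-4}du\lesssim n^{-c}.
\end{aligned}
\end{equation}
The map $F\mapsto F/\|F\|_2$ has bounded first and second derivatives where $\|F\|_2\asymp1$. So the bounds $O(1)$ and $O(n^{-c})$ also hold for the functions $\sqrt{h_\xi}$.

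\emph{The decision problem.} Let the $\xi_i$ be independent, equal to $0,1,2$ with probabilities $\epsilon,\epsilon,1-2\epsilon$, where $\epsilon\le1/4$ is fixed below. The statistician either abstains and gains $0$, or names an index $\hat\imath$ and gains $\I\{\xi_{\hat\imath}=1\}-C_2\sqrt\epsilon$. No constant below depends on $\epsilon$.

In $\Wh_n$ let $p_0,p_1,p_2$ be the densities of the observation for $\xi_i=0,1,2$, the other coordinates being fixed. Under $p_1$ the variable $\log(p_1/\sqrt{p_0p_2})$ is Gaussian. By \eqref{eq:diff} its mean is $O(1)$ and its variance is $O(n^{-c})$. We can thus choose $C_2$ such that, outside an event of $p_1$-probability at most $\exp(-n^c)$,
$$\epsilon p_1\le C_2\,\epsilon\sqrt{p_0p_2}\le C_2\sqrt\epsilon\,\big(\epsilon p_0+(1-2\epsilon)p_2\big).$$
Integrate over $\{\hat\imath=i\}$ and average over the other coordinates. This gives
$$P(\hat\imath=i,\ \xi_i=1)\le C_2\sqrt\epsilon\,P(\hat\imath=i)+\exp(-n^c).$$
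Summing over $i$, we see that every rule has expected gain at most $o(1)$.

In $\mo_n$ consider the strips $S_i=I_i\times(2T,(2+\epsilon)T)$. Name the strip containing the first observation that falls in $\bigcup_iS_i$, and abstain if there is none. The mass of $S_i$ is of order $\epsilon/(nN)$ if $\xi_i\in\{0,1\}$. If $\xi_i=2$ it is $O(\epsilon^2/(nN))$, because $\alpha\ge1$. With prior probability tending to one, the proportions of zeros and of ones in $\xi$ both lie in $[\epsilon/2,2\epsilon]$. For such $\xi$ the union has mass of order $\epsilon^2/n$, and a fraction at least $c_3>0$ of this mass belongs to strips with $\xi_i=1$. Fix $\epsilon$ with $C_2\sqrt\epsilon\le c_3/2$. The expected gain is then at least $c\epsilon^2-o(1)$, and Property \ref{prop:gain} concludes the proof.
\end{proof}

The last obstruction is the one discovered by Brown and Zhang \cite{BZ}. We give a proof that fits our class.

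\begin{lemma}
If $\beta\le d/2$, or if $\alpha>1$ and $\gamma\le k/2$, then $\liminf_n\delta(\mo_n,\Wh_n)>0$.
\end{lemma}
\begin{proof}
Let $N\sim Kn$ and $\xi\in\{-1,1\}^N$. In the first case cut $[0,1]^k\times[1/2,1]$ into $N$ congruent cells with sides $\asymp N^{-1/d}$, and take $h_\xi\propto g(y)+\epsilon N^{-1/2}\sum_i\xi_i\psi_i(x,y)$. In the second case cut $[0,1]^k$ into $N$ cubes, let the cells be the columns over them, and take $h_\xi\propto g(y-\epsilon N^{-1/2}\sum_i\xi_i\psi_i(x))$. In both cases the $\psi_i$ are rescaled copies of a nonzero smooth bump, odd about the centre of the cell or cube that supports them.

For small fixed $\epsilon$ all $h_\xi$ belong to $\F$. The normalizing constant does not depend on $\xi$, so on the $i$th cell $h_\xi$ depends only on $\xi_i$. Flipping $\xi_i$ changes $\sqrt{h_\xi}$ by $\asymp1/N$ in $L_2$. In the second case this holds because $(\sqrt g)'$ is locally square integrable. Each cell has mass $O(1/N)$, so $h_\xi$ changes by $O(N^{-3/2})$ in $L_1$. These constants do not depend on $K$.

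Take the uniform prior, decisions $\omega\in\{-1,1\}^N$ and the gain $\sin(N^{-1/2}\omega\cdot\xi)$. For independent signs $\eta_i$ with means $m_i$,
\begin{equation}\label{eq:sin}
\E\sin\Big(N^{-1/2}\sum_i\eta_i\Big)=\operatorname{Im}\prod_i\big(\cos N^{-1/2}+\mathrm i\,m_i\sin N^{-1/2}\big)\le N^{-1/2}\sum_i|m_i|.
\end{equation}
In $\mo_n$ the posterior is a product measure. The expected absolute value of the posterior mean of $\xi_i$ is the total variation distance between the laws of the sample given $\xi_i=\pm1$, which is $O(nN^{-3/2})$. By \eqref{eq:sin}, the Bayes gain is $O(1/K)$.

In $\Wh_n$ let $\omega_i$ be the outcome of the likelihood ratio test on the $i$th cell. The signs $\omega_i\xi_i$ are independent, with means $\asymp\sqrt n/N$. The product in \eqref{eq:sin} has modulus at least $1/2$ and argument $\asymp K^{-1/2}$. For large $K$ the gain is therefore at least $cK^{-1/2}$, which exceeds the bound found in $\mo_n$. Property \ref{prop:gain} applies again.
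\end{proof}

\subsection{Proof of Corollary \ref{cor}}
Suppose that (C2) holds. A sample of size $n$ yields an observation of $\Po_{n/2}$, up to an error $o(1)$ in total variation. On any finite subset of $\F$, Lemmas \ref{lem:est} and \ref{lem:loc}(i), or \eqref{eq:one} when $d=\alpha=1$, give an estimator with $\|\hat\theta_n-\theta\|_\infty=o_P(T)$. The bounds do not depend on the subset. The pairs $(v,\theta)$ in (H2) form a totally bounded set for the uniform norm. We can therefore choose the subset so fine that it approximates every $h$ within $n^{-2}$ in $L_1$, and the corresponding $\theta$ within $n^{-2}$ uniformly. The estimator then works on all of $\F$.

Suppose that (C2) fails. The proofs of Lemmas \ref{lem:two} and \ref{lem:three} provide $h_0,h_1\in\F$ with $\|\theta_0-\theta_1\|_\infty=T$ and $n\|\sqrt{h_0}-\sqrt{h_1}\|_2^2=O(1)$. These two hypotheses cannot be tested consistently, so no such estimator exists. The corollary now follows from Theorem \ref{teo}. \qed

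\appendix
\section{Background}
\subsection{Le Cam theory of statistical experiments}
All our models are dominated and can be realized on Polish spaces. For two such models $\mo=(P_h)$ and $\mo'=(P_h')$ with the same parameter set, the deficiency and the Le Cam distance are
$$\delta(\mo,\mo')=\inf_K\sup_h\|KP_h-P'_h\|_{TV},\qquad\Delta(\mo,\mo')=\max\big(\delta(\mo,\mo'),\delta(\mo',\mo)\big).$$
Here $K$ ranges over Markov kernels and $\|P-P'\|_{TV}=\sup_A|P(A)-P'(A)|$. The deficiency satisfies the triangle inequality. It does not increase when the same independent observation is added to both models.

\begin{property}[Randomization criterion; see \cite{lecam,torg}]\label{prop:gain}
The deficiency $\delta(\mo,\mo')$ is the supremum of the Bayes gain in $\mo'$ minus the Bayes gain in $\mo$, over all finitely supported priors, finite decision spaces and gain functions with values in $[0,1]$. In particular, it is the supremum of the deficiencies between the restrictions of the models to finite parameter sets.
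\end{property}

\begin{fact}\label{fact:tv}
The total variation distance between two Poisson processes with intensities $\lambda_1\mu$ and $\lambda_2\mu$ is at most $\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|_{L_2(\mu)}$. Between two standard Gaussian shifts it is at most the norm of the difference of their means.
\end{fact}

\begin{fact}\label{fact:split}
By sufficiency, $\Delta(\Po_{n+n'},\Po_n\otimes\Po_{n'})=0$ and $\Delta(\Wh_{n+n'},\Wh_n\otimes\Wh_{n'})=0$ for all real $n,n'>0$. The same holds for the models $\Po^\lambda$ and $\Ga^\lambda$ in the proof of Proposition \ref{prop}.
\end{fact}

The last result is used only in Step 6.

\begin{theorem}[\cite{RS18}, Theorem 1; see also \cite{LZ}]\label{teoRS}
Let $0<\beta\le1$. For any set of probability densities on a compact interval that is bounded in $C^\beta$, the sampling model and the Poisson model satisfy $\Delta(\mo_n,\Po_n)\to0$. No lower bound on the densities is required.
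\end{theorem}

\end{document}
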